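\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eb}{\overline{\mathbf{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mout}{\mathrm{out}}
\newcommand{\minn}{\mathrm{in}}

\begin{document}

\title{Sequential Learning from Counts\\ with Polylogarithmic Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents take binary actions in sequence. Each sees a private signal and the number of predecessors who took each action, and knows nothing about the quality of the other agents' signals. Arieli, Babichenko, and Mueller-Frank showed that learning is possible here when signals are uniformly informative, so that the total information $V_t$ of the first $t$ agents grows linearly. We show that polylogarithmic growth is enough: a single rule achieves asymptotic learning whenever $V_t\ge(\log t)^{2+\epsilon}$ for all large $t$, however this information is spread across agents. When the order of actions is observed we find the exact threshold. A growth rate $g$ guarantees learning under some rule if and only if $\sum_t g(t)/(t\log^2t)=\infty$. The threshold is the same whether agents know nothing or everything about each other's information structures.
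\end{abstract}

\section{Introduction}

A consumer who looks at sales figures learns how many people chose each product. She does not learn which of them knew anything. A few may have been experts, many may have had a vague impression, and most may have followed the crowd. Each purchase adds one to the count all the same.

Arieli, Babichenko, and Mueller-Frank \cite{abm}, henceforth ABM, model this situation as sequential learning from an aggregate statistic under an \emph{unspecified} information structure. Signals are conditionally independent, their distributions differ across agents, and each agent knows only her own distribution. ABM ask whether some rule of behavior lets long-run actions incorporate the information that the agents hold. They show that DeGroot prior formation with probability matching does so if the informativeness of the signals is bounded away from zero.

That assumption supplies far more information than is needed to identify the state. Let $v_t$ be the normalized variance of agent $t$'s private belief, and let $V_t=v_1+\dots+v_t$. Uniform informativeness makes $V_t$ grow linearly, while the pooled signals reveal the state as soon as $V_t\to\infty$. This paper asks where between these extremes learning from counts becomes possible: \emph{how much private information does a society need, if nobody knows who holds it?}

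There are reasons to expect the answer $\sqrt t$. An uninformed agent cannot abstain, and $t$ random actions add noise of order $\sqrt t$ to the count. The count also cannot give an expert's action more weight than anyone else's. The answer turns out to be exponentially smaller.

\paragraph{Counts} Our main result, Theorem \ref{th:count}, gives a rule that achieves asymptotic learning in every environment in which $V_t$ grows slightly faster than $\log^2t$. The rule uses only the two counts and the agent's own signal and information structure. It succeeds if $v_t=t^{-0.99}$. It succeeds if only $\log^3t$ of the first $t$ agents have signals of a fixed quality and the rest know nothing, wherever the informed agents stand in line. It also succeeds for any mixture of such cases.

\paragraph{Ordered histories} If agents see the order of past actions, as in the standard herding model, one rule achieves learning whenever $\sum_tv_t/\log t=\infty$ (Theorem \ref{th:order}).

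\paragraph{Impossibility} For any growth rate too slow to imply this condition, there is an environment in which no strategies achieve learning, even strategies designed for that environment (Theorem \ref{th:lower}). So the threshold for ordered histories is exact, and Theorem \ref{th:count} is optimal up to a factor $(\log t)^{1+o(1)}$.

\begin{center}
\begin{tabular}{ll}
\toprule
DeGroot prior, probability matching & learns if and only if $\sum_t v_t/t=\infty$\\
Any prior, probability matching & can fail with $V_t$ of order $\sqrt t/\log t$\\
Count rule of Theorem \ref{th:count} & learns if $V_t\ge(\log t)^{2+\epsilon}$\\
History rule of Theorem \ref{th:order} & learns if $V_t\ge\log t/\log\log t$\\
Arbitrary strategies & can fail with $V_t\ge\log t/(\log\log t)^2$\\
\bottomrule
\end{tabular}
\end{center}

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:count} and \ref{sec:order} state the results for counts and for ordered histories. Section \ref{sec:ext} gives two extensions, and Section \ref{sec:concl} concludes. The proofs are in Section \ref{sec:proofs}.

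\section{Related Literature}\label{sec:lit}

Bayesian agents with bounded signals may herd on the wrong action \cite{banerjee,bhw,ss}. Several papers restore learning by prescribing other behavior, among them Cover \cite{cover}, Drakopoulos, Ozdaglar, and Tsitsiklis \cite{dot}, Cheng, Hann-Caruthers, and Tamuz \cite{cht}, and Peres, R\'acz, Sly, and Stuhl \cite{prss}. From this literature we take the idea that a vanishing fraction of agents should experiment. These papers study identically distributed signals with a known distribution. The closest work to ours is Theorem 2 of ABM, which drops both assumptions but requires uniform informativeness. We use their model and their measure of informativeness.

In distributed hypothesis testing, compressing a signal to one bit can cost a logarithmic factor of information, and no more when its distribution is known. This is due to Bhatt, Nazer, Ordentlich, and Polyanskiy \cite{bnop} and Pensia, Jog, and Loh \cite{pjl}. Kazemi, Pensia, and Jog \cite{kpj} show that sequential interaction does not remove the loss. Theorem \ref{th:lower} adapts the multiscale signals behind these lower bounds. Our main contribution is on the positive side, where the distributions are heterogeneous and unknown, the bits must themselves converge to the state, and in Theorem \ref{th:count} only their sum is retained. The proof of Theorem \ref{th:order} uses unbiased one-bit reports at dyadic scales, an idea from distributed estimation (see Luo \cite{luo}, and Lau and Scarlett \cite{ls} for recent work on one-bit estimation).

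Jury theory teaches that votes should be weighted by competence \cite{np} and that uninformed voters do well to abstain \cite{fp}. Lemma \ref{lem:poll} shows how randomized abstention can replace the weights. Finally, Cheng, Sun, and Feng \cite{csf} use the parities of action counts over four rounds to pass messages in a repeated game. Our Lemma \ref{lem:relay} is a device of the same kind, used for a different purpose.

\section{The Model}\label{sec:model}

The state is $\omega\in\{0,1\}$, and both states have positive probability. Agents $t=1,2,\dots$ choose actions $a_t\in\{0,1\}$ in turn and wish to match the state. Let $k_t=a_1+\dots+a_t$. We write $\p_\omega$ and $\E_\omega$ for probability and expectation given $\omega$. Logarithms are natural.

\subsubsection*{The Information Structure}

Agent $t$ receives a signal $s_t$ with distribution $F^t_\omega$. Signals are independent given the state. The measures $F^t_0$ and $F^t_1$ are mutually absolutely continuous and may be equal. We call the sequence $(F^t)_{t\ge1}$ an \emph{environment}.

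For an information structure $F$, let $p(s)$ be the posterior of state $1$ under the uniform prior, and let $u=2p(s)-1$ be the \emph{signed belief}. Write $\overline F=(F_0+F_1)/2$, and let $\Eb$ denote expectation under $\overline F$. Then
\[
dF_1=(1+u)\,d\overline F,\qquad dF_0=(1-u)\,d\overline F,\qquad \Eb u=0 .
\]
The \emph{informativeness} of $F$ is $v=\Eb u^2=\E_1u=-\E_0u\in[0,1]$. This is four times the variance used by ABM. Let $v_t$ be the informativeness of $F^t$, and let $V_t=\sum_{s\le t}v_s$.

\subsubsection*{Rules}

A \emph{detail-free rule} gives the probability that an agent plays $1$ as a function of what she observes, her own information structure, and her own signal. The function is the same in all environments. In a \emph{count rule}, agent $t$ observes the numbers of earlier zeros and ones, or equivalently $(t,k_{t-1})$. In a \emph{history rule}, she observes $(a_1,\dots,a_{t-1})$. All randomization is private.

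\begin{definition}
\emph{Asymptotic learning} holds if $\p_\omega(a_t=\omega)\to1$ for both states. An environment \emph{has growth $g$} if $V_t\ge g(t)$ for all sufficiently large $t$.
\end{definition}

\subsubsection*{Two Benchmarks}

The squared Hellinger distance between $F_0$ and $F_1$ is $\Eb[1-\sqrt{1-u^2}]$, which lies between $v/2$ and $v$. By Kakutani's theorem \cite{kakutani}, an observer of all the signals learns the state if and only if $V_t\to\infty$.

Under \emph{probability matching}, an agent forms a prior from the past actions, updates it with her signal by Bayes' rule, and plays $1$ with probability equal to her posterior. The \emph{DeGroot prior} is $k_{t-1}/(t-1)$, with the first two actions fixed at $0$ and $1$.

\begin{proposition}\label{prop:pm}
(i) Probability matching with the DeGroot prior achieves asymptotic learning if and only if $\sum_tv_t/t=\infty$.
(ii) There is an environment with $V_t$ of order $\sqrt t/\log t$ in which probability matching fails for every prior formation function.
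\end{proposition}

In particular, the heuristic of ABM fails when $v_t=1/\log^2t$ for large $t$, although $V_t$ is then almost linear.

\section{Learning from Counts}\label{sec:count}

\begin{theorem}\label{th:count}
Suppose that $g(t)/\log^2t\to\infty$. There is a detail-free count rule that achieves asymptotic learning in every environment with growth $g$. In every such environment, moreover, $k_t/t\to\omega$ almost surely.
\end{theorem}

The choice $g(t)=\log^2t\cdot\log\log t$ gives one rule that works for every growth rate $(\log t)^{2+\epsilon}$. Signals may be bounded or unbounded, symmetric or skewed, and the informed agents may arrive in any pattern that meets the growth condition.

\subsubsection*{Proof Outline of Theorem \ref{th:count}}

Suppose first that agents could vote up, vote down, or abstain, and could see the \emph{lead} $y$, the number of up votes minus the number of down votes. Two things can go wrong. Many weakly informed agents can carry the lead so far to the wrong side that a few experts cannot bring it back. They can also erase a correct lead that the experts have built.

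Our poll avoids both problems. An agent whose signal has strength $\eta$ votes for the side that it favors, with probability roughly proportional to
\[
(\eta y)^2(1+\eta)^{-|y|}.
\]
So she votes mainly when the lead is of order $1/\eta$. She is slightly more willing to widen the lead than to narrow it, and she rarely breaks or creates a tie. The probabilities are chosen so that two inequalities hold for \emph{every} information structure. On the wrong side, the distribution of the lead is dominated by a measure proportional to $1/|y|$. On the correct side, the logarithm of the lead is essentially a submartingale. Since $|y|\le t$, the mass of the measure and the range of the submartingale each contribute one factor $\log t$.

It remains to run this poll inside the count. We show that four consecutive binary actions can simulate one optional vote. Society divides into cycles of $L$ agents, of whom one votes, four keep the books, and the rest follow the majority. Only one residue class modulo $L$ can vote, and it may be the wrong one. We therefore let the share $k_t/t$ encode an integer $z$ that selects the class, and we let $z$ perform a random walk. A poll of a well-informed class moves $z$ toward the truth, and a poll of any other class does almost no harm. Hence $z$ drifts to the correct side. As $L$ grows slowly, nearly all agents come to play the correct action.

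\section{Learning from the Ordered History}\label{sec:order}

\begin{theorem}\label{th:order}
There is a detail-free history rule that achieves asymptotic learning in every environment with $\sum_{t\ge2}v_t/\log t=\infty$. The rule uses the agent's signal and information structure only through her belief $p(s_t)$.
\end{theorem}

\begin{theorem}\label{th:lower}
Let $g\ge0$ be nondecreasing with $\sum_{t\ge2}g(t)/(t\log^2t)<\infty$. There is an environment with growth $g$ and $V_t\to\infty$ in which no strategy profile achieves asymptotic learning, even if the agents know the environment and observe the ordered history.
\end{theorem}

Exchanging the order of summation shows that $\sum_t V_t/(t\log^2t)$ and $\sum_tv_t/\log t$ diverge together. The two theorems therefore give an exact characterization.

\begin{corollary}
For a nondecreasing $g\ge0$, the following are equivalent.
\begin{enumerate}
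\item[(a)] In each environment with growth $g$, some strategy profile achieves asymptotic learning.
\item[(b)] A single detail-free history rule achieves asymptotic learning in all environments with growth $g$.
\item[(c)] $\sum_{t\ge2}g(t)/(t\log^2t)=\infty$.
\end{enumerate}
\end{corollary}

\subsubsection*{Proof Outline of Theorems \ref{th:order} and \ref{th:lower}}

At date $t$ only about $\log t$ dyadic scales of signal strength matter. For Theorem \ref{th:order}, each agent is assigned a random scale and direction, and she may dissent from the herd only if her belief matches them. A weighted sum of the dissents has drift proportional to $v_t/\log t$ and variance of the same order. For Theorem \ref{th:lower}, we spread each agent's information evenly over the scales. A binary action then conveys no more information than a bounded number of scales contain.

\section{Extensions}\label{sec:ext}

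Both extensions use the notation of Section \ref{sec:proofs}.

\subsubsection*{Optional Votes}

Many platforms let users leave an up vote, a down vote, or no vote, and display the lead. In this setting the poll alone suffices, and it needs no calendar time. Write $\ell(x)=1+\log x$.

\begin{proposition}
For every $\epsilon>0$ there is a voting rule that depends only on the lead and on the voter's own signal and information structure, with the following property. If $\sum_{t:v_t>0}v_t\,\ell(1/v_t)^{-2-\epsilon}=\infty$, then almost surely the lead tends to $+\infty$ in state $1$ and to $-\infty$ in state $0$.
\end{proposition}

\begin{proof}
In \eqref{eq:rates} take the summable weights $w_j=(j+1)^{-1}\ell(j+1)^{-1-\epsilon/2}$, and replace $\kappa\eta^2/2$ by $\psi(\eta)=c\,\eta^2\ell(1/\eta)^{-2-\epsilon}$. With $x=\eta(j+1)$ we have $\ell(j+1)\le(1+x)\ell(1/\eta)$. The voting probabilities are thus at most $c\,x^2(1+x)^{2+\epsilon}2^{1-x}$, which is at most $1/4$ for small $c$.

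Let $\omega=1$. Step 1 of Lemma \ref{lem:poll} gives $\p_1(y_t\le-j)\le\sum_{l\ge j}w_l/\sum_lw_l$ for all $t$, so $y_t\to-\infty$ has probability zero. The computation in Step 2 shows that $\operatorname{sign}(y_t)\sum_{j<|y_t|}w_j$ is a bounded submartingale. Hence $y_t$ converges in $\mathbb Z\cup\{\pm\infty\}$. At any fixed lead, the probability of an up vote is at least a constant times $\Eb\psi(|u|)$. Signals with $u^2\ge v/2$ contribute at least $v/2$ to $\Eb u^2$, so $\Eb\psi(|u|)\ge c'v\,\ell(1/v)^{-2-\epsilon}$. These probabilities have an infinite sum, which excludes a finite limit. State $0$ is symmetric.
\end{proof}

\subsubsection*{General Finite State Space}

Theorem \ref{th:order} extends to any finite sets of states and actions and any common utility function. Assume that each agent's signal distributions are mutually absolutely continuous, and that $\sum_tv_t^{ij}/\log t=\infty$ for all states $i\ne j$, where $v^{ij}_t$ is the informativeness of the pair $(F^t_j,F^t_i)$. Then one detail-free history rule makes the probability of an optimal action tend to one.

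To see this, let the seed also assign each agent a random pair of states, padding the list of pairs to a power of two with idle labels. Keep a score $Z^{ij}=-Z^{ji}$ for each pair, and let $m_i=\min_{j\ne i}Z^{ij}$. The default is an optimal action for a state that maximizes $m_i$, a dissent is a designated other action, and $\delta=1/(1+\max_im_i^+)$. In state $i$, the proof of Theorem \ref{th:order} shows that each $Z^{ij}$ converges if its total drift is finite and tends to $+\infty$ otherwise. Thus $m_j$ is bounded above for every $j\ne i$. If some $Z^{ij}$ had finite total drift, then $m_i$ would be bounded above too. Then $\delta$ would stay away from zero, and the drift would be infinite. Hence $m_i\to\infty$, the default is eventually optimal, and $\delta\to0$.

\section{Concluding Remarks}\label{sec:concl}

A count of binary actions discards the order of the actions and the strength of the evidence behind them. Even so, agents who know nothing about one another can learn from it when their total information grows only polylogarithmically.

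Our results concern what is feasible. Like probability matching, the rules are not equilibria. Unlike it, they require agents to coordinate on a schedule, and the count rule uses an agent's knowledge of her own signal distribution beyond her posterior. Its stages are very long, and we claim no useful speed of convergence. We also have not found the exact threshold for counts. It lies between $(\log t)^{1-o(1)}$ and $(\log t)^{2+o(1)}$, and it remains open whether losing the order of actions costs a second logarithm.

\section{Proofs}\label{sec:proofs}

We begin with four lemmas for Theorem \ref{th:count}. The first deals with skewed signals, for which the sign of $u$ may usually be wrong. An agent with information structure $F$ forms a \emph{balanced signal} $\xi$ as follows. With probability $1/2$ she sets $\xi=u(s)$. Otherwise she privately simulates an independent $s'\sim\overline F$ and sets $\xi=-u(s')$.

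\begin{lemma}\label{lem:bal}
For Borel $B\subseteq(0,1]$ let $\pi_+(B)=\p_1(\xi\in B)$ and $\pi_-(B)=\p_1(-\xi\in B)$. Then
\[
(1+\eta)\,\pi_-(d\eta)\le\pi_+(d\eta)\qquad\text{and}\qquad \pi_+(B)\ge\tfrac12\overline F(|u|\in B).
\]
The same holds in state $0$ with $-\xi$ in place of $\xi$.
\end{lemma}

\begin{proof}
Let $\nu_\pm(B)=\overline F(\pm u\in B)$. Then $2\pi_+=(1+\eta)\nu_++\nu_-$ and $2\pi_-=\nu_++(1-\eta)\nu_-$. Both claims follow, since $(1+\eta)(1-\eta)\le1$. In state $0$ the roles of $\nu_+$ and $\nu_-$ are exchanged.
\end{proof}

We now define the \emph{poll} with parameters $\kappa\in(0,1/4]$, $\epsilon\in(0,1)$, and $T\in\mathbb N$. Put
\[
H=1+\log T,\qquad w_0=H/\epsilon,\qquad w_j=1/j\quad(j\ge1),
\]
and for $\eta\in[0,1]$ let
\begin{equation}\label{eq:rates}
\mout_j(\eta)=\frac{\kappa\eta^2}{2}\,\frac{(1+\eta)^{-j}}{w_j^2}\quad(j\ge0),\qquad
\minn_j(\eta)=\frac{\kappa\eta^2}{2}\,\frac{(1+\eta)^{-j}}{w_jw_{j-1}}\quad(j\ge1).
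\end{equation}
The lead starts at $0$. A voter who sees the lead $y$ either leaves it unchanged or moves it to $y+\operatorname{sign}\xi$. She moves it with probability $\mout_{|y|}(|\xi|)$ if the move increases $|y|$, and with probability $\minn_{|y|}(|\xi|)$ if it decreases $|y|$. These probabilities are at most $\kappa$, because $w_{j-1}\ge w_j$, $(1+\eta)^j\ge2^{\eta j}$, and $x^22^{-x}\le2$ for $x\ge0$.

\begin{lemma}\label{lem:poll}
Let $N\le T$ voters with informativeness $v_1,\dots,v_N$ take part in the poll, and let $y_t$ be the lead after $t$ of them. Then $\p_1(y_N<0)\le\epsilon$. If in addition
\begin{equation}\label{eq:enough}
v_1+\dots+v_N\ge\frac{8(1+\log T)^2}{\kappa\epsilon^3},
\end{equation}
then $\p_1(y_N>0)\ge1-3\epsilon$. The same holds in state $0$ with $-y_N$ in place of $y_N$.
\end{lemma}

\begin{proof}
By symmetry we take $\omega=1$. Let $\pi_\pm$ be the measures of Lemma \ref{lem:bal} for voter $t$.

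\emph{Step 1: the wrong side.} Voter $t$ moves the lead from $-j$ to $-j-1$ with probability $A_j=\int\mout_j\,d\pi_-$, and from $-j$ to $-j+1$ with probability $D_j=\int\minn_j\,d\pi_+$ when $j\ge1$. By Lemma \ref{lem:bal}, for $j\ge1$,
\begin{equation}\label{eq:flux}
w_{j-1}A_{j-1}=\frac{\kappa}{2w_{j-1}}\int\frac{\eta^2\,d\pi_-}{(1+\eta)^{j-1}}
\le\frac{\kappa}{2w_{j-1}}\int\frac{\eta^2\,d\pi_+}{(1+\eta)^{j}}=w_jD_j .
\end{equation}
Let $G_t(j)=\p_1(y_t\le-j)$ for $j\ge1$, and set $G_t(0)=1$. Since $\p_1(y_{t-1}=0)\le1-G_{t-1}(1)$, for $1\le j\le T$ we have
\begin{equation}\label{eq:rec}
G_t(j)\le A_{j-1}G_{t-1}(j-1)+(1-A_{j-1}-D_j)\,G_{t-1}(j)+D_jG_{t-1}(j+1).
\end{equation}
The three coefficients are nonnegative. Let $W=\sum_{l=0}^Tw_l$ and $G^*(j)=W^{-1}\sum_{l=j}^Tw_l$. Then $G^*$ agrees with every $G_t$ at $j=0$ and $j=T+1$, and $G_0\le G^*$. With $G^*$ in place of $G_{t-1}$, the right side of \eqref{eq:rec} equals $G^*(j)+(w_{j-1}A_{j-1}-w_jD_j)/W$. By \eqref{eq:flux} this is at most $G^*(j)$. Induction gives $G_t\le G^*$, and so for every $t\le N$,
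\begin{equation}\label{eq:wrong}
\p_1(y_t<0)\le G^*(1)\le H/w_0=\epsilon .
\end{equation}

\emph{Step 2: the correct side.} Let $S(y)=w_0+\dots+w_{y-1}$ for $y\ge1$, and $S(y)=0$ for $y\le0$. At a negative lead $S$ does not change in one step. At a lead $j\ge1$ its expected change is
\[
w_j\int\mout_j\,d\pi_+-w_{j-1}\int\minn_j\,d\pi_-
=\frac{\kappa}{2w_j}\int\frac{\eta^2}{(1+\eta)^{j}}\,(d\pi_+-d\pi_-)\ge0 .
\]
At the lead $0$ its expected change is $\frac{\kappa}{2w_0}\int\eta^2d\pi_+\ge\kappa v_t/(4w_0)$. So $S(y_t)$ is a submartingale. As $S(y_N)\le w_0+H\le2w_0$, we obtain
\[
\sum_{t=1}^Nv_t\,\p_1(y_{t-1}=0)\le\frac{8w_0^2}{\kappa}=\frac{8H^2}{\kappa\epsilon^2}.
\]
Under \eqref{eq:enough} there is thus a $t<N$ with $\p_1(y_t=0)\le\epsilon$. By \eqref{eq:wrong}, $\p_1(y_t>0)\ge1-2\epsilon$. Therefore
\[
(1+\epsilon)w_0\,\p_1(y_N>0)\ge\E_1S(y_N)\ge\E_1S(y_t)\ge(1-2\epsilon)w_0,
\]
which gives $\p_1(y_N>0)\ge1-3\epsilon$.
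\end{proof}

Next we simulate an optional vote with binary actions. Four consecutive agents know an integer $b$, and each computes the offset $e=k-b$ from the count $k$ that she sees. The second agent, the \emph{speaker}, has numbers $r^+,r^-\in[0,1/4]$, which may depend on her balanced signal and on $\lfloor e/2\rfloor$. The \emph{relay} is the following rule.
\begin{enumerate}
\item The first agent tosses a fair coin.
\item If $e$ is odd, the speaker plays $1$ with probability $4r^+$. If $e$ is even, she plays $0$ with probability $4r^-$.
\item The third agent tosses a fair coin if $e$ is even, and plays $0$ if $e$ is odd.
\item The fourth agent plays $1$ if and only if $e$ is odd.
\end{enumerate}

\begin{lemma}\label{lem:relay}
If the relay starts at offset $2y$, then the speaker sees $\lfloor e/2\rfloor=y$. The relay ends at offset $2y'+2$, where, given her balanced signal, $y'=y\pm1$ with probability $r^\pm$ and $y'=y$ otherwise.
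\end{lemma}

\begin{proof}
After the first agent, the offset is $2y$ or $2y+1$ with equal probabilities. After the speaker, it is $2y+2$ with probability $2r^+$, it is $2y$ with probability $2r^-$, and it is $2y+1$ otherwise. The last two agents together add $1$ to an odd offset. To an even offset they add $0$ or $2$ with equal probabilities.
\end{proof}

The last lemma turns a small difference in the count into a difference in the share.

\begin{lemma}\label{lem:steer}
For all $\gamma,\epsilon>0$ there is an $M=M(\gamma,\epsilon)\ge1$ with the following property. Let $0<\beta_0<\dots<\beta_r<1$ have gaps at least $\gamma$. Let $s$ be a date, and let $-\infty=c_0<c_1<\dots<c_{r+1}=\infty$. For every sufficiently large $T$, there is a count rule for agents $s+1,\dots,T$ that ignores signals and satisfies the following.
\begin{enumerate}
\item[(i)] From any $k_s$, the count $k_T$ is surely one of the targets $K_j=\lfloor\beta_jT\rfloor$.
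\item[(ii)] From any $k_s\in[c_j+M,c_{j+1}-M]$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:steer}
k_T=K_j\quad\text{and}\quad|k_t-k_s-\beta_j(t-s)|<M+\gamma(t-s)/2\ \text{ for }s\le t\le T.
\end{equation}
Moreover, each of these agents plays $1$ with probability within $\epsilon+\gamma/4$ of $\beta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $M$ with $\sum_{l\ge1}2e^{-\gamma M-\gamma^2l/8}\le\epsilon$. Take $T$ so large that $(K_j-k)/(T-s)$ lies in $(0,1)$ and within $\gamma/4$ of $\beta_j$, for all $j$ and all $0\le k\le s$. The lines $c_j+(t-s)(\beta_{j-1}+\beta_j)/2$, $1\le j\le r$, divide the counts at each date into corridors $0,\dots,r$. Call a target $K$ feasible at date $t$ if $0\le K-k_t\le T-t$. Agent $t+1$ selects the target of her corridor if it is feasible, and otherwise the smallest feasible target. Having selected $K$, she plays $1$ with probability $(K-k_t)/(T-t)$. All targets are feasible at date $s$, and a selected target remains feasible at the next date. This proves (i).

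For (ii), consider the process that always selects $K_j$. Its actions are a uniformly random arrangement of $K_j-k_s$ ones in $T-s$ places. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the sum of its first $l$ actions deviates from its mean by $M+\gamma l/4$ or more with probability at most
\[
2e^{-2(M+\gamma l/4)^2/l}\le2e^{-\gamma M-\gamma^2l/8}.
\]
So with probability at least $1-\epsilon$ this process satisfies \eqref{eq:steer}. It then stays strictly inside corridor $j$ and, under the natural coupling, coincides with the actual process.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:count}}]
\emph{Step 1: stages and lanes.} Time is divided into stages $n=0,1,\dots$, and consecutive stages are grouped into rounds $i=1,2,\dots$. Let $L_i=2\lceil\log(i+1)\rceil+5$, which is odd and at least $7$. Round $i$ consists of $L_{i+1}^3$ \emph{shuffling} stages followed by one \emph{polling} stage. For a stage $n$ of round $i$, write $L=L_i$ and
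\[
\epsilon_n=2^{-n-3},\qquad\gamma_n=\frac1{L(n+1)},\qquad\kappa_n=\frac{\gamma_n}{16}.
\]
The \emph{lanes} of stage $n$ are the integers $z\in\{-n,-n+2,\dots,n\}$. Lane $z$ has slope
\[
\alpha_n(z)=\frac{2+\theta_n(z)+(L-5)\one\{z>0\}}{L},\qquad\text{where }\theta_n(z)=\frac{z+n+1}{2n+2}\in(0,1).
\]
The slopes lie in $(0,1)$ and increase in $z$ with gaps at least $\gamma_n$. They are at most $3/L$ for $z\le0$ and at least $1-3/L$ for $z>0$.

Stage $n$ occupies the dates in $(T_n,T_{n+1}]$ and is split at dates $T_n\le T_n'<T_n''<T_{n+1}$, which are chosen below and depend only on $g$. We always take $T_n$ so large that
\begin{equation}\label{eq:Tn}
T_n\ge20L/\gamma_n\qquad\text{and}\qquad\sum_{t\ge T_n}e^{-2\kappa_n^2t}\le\epsilon_n .
\end{equation}
The rule will ensure that, surely, $k_{T_n}=\lfloor\alpha_n(z_n)T_n\rfloor$ for a unique lane $z_n$. The first $T_0$ agents play a fixed sequence that achieves this with $z_0=0$.

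\emph{Step 2: the rule.} For each lane $z$, a \emph{cycle} is an interval $(\tau,\tau+L]\subseteq(T_n,T_n'']$ with $\tau+2\equiv z\pmod L$. Agent $t\in(T_n,T_n'']$ finds the lane $z$ whose slope is nearest to $k_{t-1}/(t-1)$, breaking ties downward, and follows the schedule of that lane:
\begin{itemize}
\item The first four agents of a cycle $(\tau,\tau+L]$ play the relay with $b=B_z(\tau)$.
\item The fifth agent of the $j$th cycle plays $\lfloor j\theta_n(z)\rfloor-\lfloor(j-1)\theta_n(z)\rfloor$.
\item All other agents, including those outside the cycles, play $\one\{z>0\}$.
\end{itemize}
Here the \emph{baseline} $B_z(t)$ is the deterministic count that this schedule would produce from $\lfloor\alpha_n(z)T_n\rfloor$ if every relay played $0,0,1,1$. The first $j$ cycles add $\lfloor jL\alpha_n(z)\rfloor$ to the baseline, so
\begin{equation}\label{eq:base}
|B_z(t)-\alpha_n(z)t|\le2L .
\end{equation}

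A speaker treats $y=\lfloor e/2\rfloor$ as the lead. If her date is at most $T_n'$, she takes $r^\pm$ from the poll with parameters $(\kappa_n,\epsilon_n,T_n')$. A later speaker \emph{amplifies} the lead: she moves a nonzero lead away from zero with probability $\kappa_n$, and she moves a zero lead in each direction with probability $\kappa_n/2$.

In a shuffling stage we set $T_n'=T_n$. In a polling stage we choose $T_n'$ so large that
\begin{equation}\label{eq:long}
\frac{g(T_n')-T_n-1}{L}\ge\frac{8(1+\log T_n')^2}{\kappa_n\epsilon_n^3}.
\end{equation}
This is possible because $g(t)/\log^2t\to\infty$. Let $M_n=M(\gamma_{n+1},\epsilon_n)$. We choose $T_n''$ so large that, in every lane, the amplifying speakers make at least $M_n$ moves with probability at least $1-\epsilon_n$.

The agents in $(T_n'',T_{n+1}]$ follow Lemma \ref{lem:steer} with $s=T_n''$, with the $n+2$ slopes $\alpha_{n+1}(\cdot)$, and with the $n+1$ cut points $B_z(T_n'')$. By \eqref{eq:Tn} and \eqref{eq:base}, the cut points increase in $z$ with gaps at least $0.8\gamma_nT_n''$. The interval just above $B_z(T_n'')$ leads to lane $z+1$, and the interval just below it leads to lane $z-1$. We take $T_{n+1}$ large enough for the lemma and for \eqref{eq:Tn}. By part (i) of the lemma, $z_{n+1}$ is always defined. This completes the description of a detail-free count rule.

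\emph{Step 3: one stage.} From now on let $\omega=1$; the argument for $\omega=0$ is the same with signs reversed. Condition on everything up to $T_n$, and write $z=z_n$. Consider the \emph{ideal} process on $(T_n,T_n'']$, which uses the same signals and randomization but in which everybody follows the schedule of lane $z$. By Lemma \ref{lem:relay}, its count equals $B_z(t)+2y$ whenever no relay is in progress, and the lead $y$ evolves first by the poll and then by amplification. Let $\sigma_n$ be the sign of its final lead, or an independent fair sign if that lead is zero. Call the stage \emph{good} if
\begin{enumerate}
\item[(a)] for every $t\in[T_n,T_n'']$, the ideal lead has made at most $2\kappa_nt$ moves by date $t$;
\item[(b)] the final ideal lead satisfies $|y|\ge M_n$; and
\item[(c)] the event \eqref{eq:steer} occurs for the target of lane $z+\sigma_n$.
\end{enumerate}
Each cycle moves the lead with conditional probability at most $\kappa_n$. By Hoeffding's inequality and \eqref{eq:Tn}, (a) fails with probability at most $\epsilon_n$. So does (b), by the choice of $T_n''$. Under (a), the ideal count satisfies
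\begin{equation}\label{eq:decode}
|k_t-\alpha_n(z)t|\le2L+4\kappa_nt+4<\gamma_nt/2 .
\end{equation}
By induction on $t$, every agent then finds the lane $z$, and the actual process equals the ideal one. Under (a) and (b), the count at $T_n''$ lies on side $\sigma_n$ of the cut point $B_z(T_n'')$, at a distance between $M_n$ and $\gamma_nT_n''/4$. It is farther from every other cut point. Lemma \ref{lem:steer}(ii) therefore applies. The stage is good with conditional probability at least $1-3\epsilon_n$, and in a good stage
\[
z_{n+1}=z_n+\sigma_n .
\]
By the Borel--Cantelli lemma, almost surely all but finitely many stages are good.

In a shuffling stage, $\sigma_n$ is a fair sign independent of the past. In a polling stage, amplification preserves the sign of a nonzero lead and breaks a tie fairly. Lemma \ref{lem:poll} thus shows that the conditional mean of $\sigma_n$ is at least $-\epsilon_n$. The voters of lane $z$ are exactly the agents $t\in[T_n+2,T_n']$ with $t\equiv z\pmod L$. For large $n$ we have $V_{T_n'}\ge g(T_n')$, and always $V_{T_n+1}\le T_n+1$. By \eqref{eq:long}, some residue class $\rho_n$, determined by the environment, then satisfies \eqref{eq:enough}. If $z_n\equiv\rho_n\pmod L$, the conditional mean of $\sigma_n$ is at least $1-6\epsilon_n$.

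\emph{Step 4: the lane drifts to the truth.} Let $R$ be a sum of $N\ge Q^3$ independent fair signs, where $Q\ge7$ is odd. Fourier inversion on $\mathbb Z/Q\mathbb Z$ gives, for every residue $\rho$,
\begin{equation}\label{eq:mix}
\Big|\p(R\equiv\rho\bmod Q)-\frac1Q\Big|\le\cos(\pi/Q)^{N}\le e^{-\pi^2Q/2}\le\frac1{4Q}.
\end{equation}
This applies to the sum of the shuffling signs of round $i$, with $Q=L_i$ and with $Q=L_{i+1}$.

Let $\mathcal H_i$ be the past at the start of round $i$, and let $X_i$ be the sum of the signs $\sigma_n$ in that round. Given $\mathcal H_i$, the probability that some stage of round $i$ or later is not good is $O(2^{-i})$. For large $i$, the polling stage $n$ of round $i$ therefore has $z_n\equiv\rho_n$ with conditional probability at least $1/(2L_i)$. By Step 3, for large $i$,
\[
\E_1[X_i\mid\mathcal H_i]\ge\frac1{2L_i}-7\epsilon_n\ge\frac1{4L_i}.
\]
Since $|X_i|\le L_{i+1}^3+1=O(\log^3i)$, the martingale $\sum_ii^{-2/3}(X_i-\E_1[X_i\mid\mathcal H_i])$ has bounded second moments and converges almost surely. By Kronecker's lemma, $X_1+\dots+X_i$ differs from the sum of the conditional means by $o(i^{2/3})$. That sum is at least of order $i/\log i$, and the partial sums within round $i$ are $O(\log^3i)$. Hence $z_n\to+\infty$ almost surely.

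\emph{Step 5: shares and actions.} Step 4 gives $\alpha_n(z_n)\to1$ almost surely. In a good stage, \eqref{eq:decode}, \eqref{eq:steer}, and $M_n\le\gamma_nT_n''/4$ imply that throughout the stage
\[
k_t/t\ge\min\{\alpha_n(z_n),\alpha_{n+1}(z_{n+1})\}-2\gamma_n .
\]
Thus $k_t/t\to1$ almost surely.

It remains to bound the error of each agent. Let $n$ be a stage of round $i+1$, so that $L=L_{i+1}$. Except with probability $O(2^{-i})$, we have $z_n=z^\circ+R+\sigma+R'$. Here $z^\circ$ is the lane at the start of round $i$, $R$ is the sum of that round's shuffling signs, $\sigma=\pm1$ is its polling sign, and $R'$ is the sum of the later shuffling signs before stage $n$. The variable $R$ is independent of $z^\circ$, and $R'$ is independent of $(z^\circ,R,\sigma)$. By \eqref{eq:mix}, for large $i$ each residue of $z_n$ modulo $L$ has probability at most
\[
2\cdot\frac5{4L}+O(2^{-i})\le\frac3L .
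\]
An agent $t\in(T_n,T_n'']$ is among the first five of a cycle for at most five residues of $z_n$. So
\[
\p_1(a_t=0)\le\p_1(z_n\le0)+\epsilon_n+15/L .
\]
For an agent $t\in(T_n'',T_{n+1}]$, Lemma \ref{lem:steer}(ii) gives
\[
\p_1(a_t=0)\le\p_1(z_n\le1)+3\epsilon_n+3/L+\gamma_{n+1}/4 .
\]
Both bounds tend to zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:order}}]
\emph{The rule.} Block $n$ consists of the dates $2^n\le t<2^{n+1}$. Let $J=J_n=2^d$ be the power of two in $[2n,4n)$. The \emph{seed} of block $n$ consists of a uniform residue $\rho_n$ modulo $J$ and an independent uniform affine map $\mathbb F_2^n\to\mathbb F_2^{d+1}$. Applied to the binary digits of $t-2^n$, the map gives each agent of the block a label $(j_t,\sigma_t)\in\{0,\dots,J-1\}\times\{\pm1\}$. The labels are uniform and pairwise independent.

The agents $t\equiv\rho_n\pmod J$ of block $n$ toss fair coins, and their actions supply the next seed. There are $2^n/J$ of them and a seed needs $O(n\log n)$ bits, so this works from some large block $n_0$ on. All agents before block $n_0$ toss fair coins and supply the first seed. The other agents are \emph{reporters}. Coin tosses affect play only through the seeds, so we may regard the seeds as independent of each other, of the signals, and of the reporters' randomization.

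Let $I_j=(2^{-j-1},2^{-j}]$ for $j<J-1$, and let $I_{J-1}=(0,2^{1-J}]$. Block $n$ begins with a score $Z_n$ computed from the history, where $Z_{n_0}=0$. The default action is $\one\{Z_n>0\}$. Put $\delta_n=1/(1+|Z_n|)$. A reporter with signed belief $u_t$ \emph{dissents} from the default with probability
\[
\delta_n\,2^{j_t}|u_t|\,\one\{\sigma_tu_t\in I_{j_t}\}\le\delta_n .
\]
Let $Y_t=\sigma_t2^{-j_t}\one\{t\text{ dissents}\}$, and let $Z_{n+1}-Z_n$ be the sum of $Y_t$ over the reporters of block $n$.

\emph{Analysis.} Let $\omega=1$; the other case is symmetric. Let $U_n$ be the sum of $v_t$ over the reporters of block $n$. At most one residue class holds more than half of a block's information. So, independently across blocks and with probability at least $1/2$, the reporters hold at least half of it. Since $\sum_tv_t/\log t=\infty$, it follows that $\sum_nU_n/J_n=\infty$ almost surely. Condition on a sequence $(\rho_n)$ with this property.

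Given $Z_n$ and $u_t$, averaging over the label shows that $Y_t$ has mean $\delta_nu_t/(2J)$ and second moment at most $\delta_n(2u_t^2+2^{1-J})/(2J)$. Recall that $\E_1u_t=v_t$, and note that $\E_1u_t^2\le2v_t$. Given the earlier scores, the $Y_t$ of block $n$ are pairwise independent. Hence $Z_{n+1}-Z_n$ has conditional mean $\mu_n=\delta_nU_n/(2J_n)$ and conditional variance at most $4\mu_n+2^{-n}$.

Thus $Z_n=A_n+M_n$, where $A_n=\sum_{l<n}\mu_l$ and $M_n$ is a square-integrable martingale with predictable variation $\langle M\rangle_n\le4A_n+1$. Almost surely, such a martingale converges if $\langle M\rangle_\infty<\infty$ and is $o(\langle M\rangle_n)$ otherwise \cite[Sections 12.13--12.14]{williams}. On the event $A_\infty<\infty$ the score would converge. Then $\inf_n\delta_n>0$, and $\sum_nU_n/J_n=\infty$ would force $A_\infty=\infty$. So almost surely $A_n\to\infty$ and $M_n=o(A_n)$, which gives $Z_n\to+\infty$. Removing the conditioning, for $t$ in block $n$ we conclude that
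\[
\p_1(a_t=0)\le1/J_n+\p_1(Z_n\le0)+\E_1\delta_n\longrightarrow0 .\qedhere
\]
\end{proof}

The negative results use a standard bound.

\begin{lemma}\label{lem:kl}
Let $q_\omega$ be the probability that agent $t$ plays $1$, given the history and the state $\omega$. Suppose that $(q_1-q_0)^2\le c_t\,q_0(1-q_0)$ after every history, where $\sum_tc_t<\infty$. Then asymptotic learning fails.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence is at most the $\chi^2$ divergence, which for one action given the history is at most $c_t$. By the chain rule and the data-processing inequality, the divergence between the laws of $a_t$ under $\p_1$ and $\p_0$ is at most $\sum_sc_s$. Under asymptotic learning it would tend to infinity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:lower}}]
Since $g$ is nondecreasing, $\sum_ng(2^n)/n^2<\infty$. Let $\Delta_n=g(2^{n+2})-g(2^{n+1})+1/n$. Summation by parts gives $\sum_n\Delta_n/n<\infty$. Put $J=\lfloor n/4\rfloor$ and $\lambda=\Delta_n/(J2^n)$. Give each agent $t\in[2^n,2^{n+1})$ a signal $u$ whose distribution under $\overline F$ is symmetric, with
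\[
\overline F(|u|=2^{-j})=\lambda4^j\quad(1\le j\le J)
\]
and the remaining mass at $0$. These masses sum to at most $2\lambda2^{n/2}$, which is below $1$ from some block $n_0$ on. For the earlier agents use $J=1$ and $\lambda=1/4$.

Each agent has $v=J\lambda$, so block $n\ge n_0$ holds information $\Delta_n$. For $t\in[2^{n+1},2^{n+2})$,
\[
V_t\ge g(2^{n+2})-g(2^{n_0+1})+\sum_{l=n_0}^n\frac1l .
\]
Hence the environment has growth $g$, and $V_t\to\infty$.

Fix an agent and a history, and let $\varphi(u)\in[0,1]$ be her probability of playing $1$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume that $q=\Eb\varphi\le1/2$. Since $\overline F(|u|>x)\le2\lambda/x^2$,
\[
|q_1-q_0|=2|\Eb[u\varphi]|\le2\int_0^\infty\min\{q,2\lambda/x^2\}\,dx=4\sqrt{2\lambda q}.
\]
As $|u|\le1/2$, we have $q_0\ge q/2$ and $1-q_0\ge1/4$. So the inequality of Lemma \ref{lem:kl} holds with $c_t=256\lambda$. The sum of these constants over block $n$ is $256\Delta_n/\lfloor n/4\rfloor$, which is summable.
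\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:pm}}]
An agent with prior $x$ and signed belief $u$ has the posterior
\begin{equation}\label{eq:post}
\hat x=\frac{x(1+u)}{1+(2x-1)u}=x+\frac{2x(1-x)u}{1+(2x-1)u}.
\end{equation}

(i) Let $f_t(x)=\E_1\hat x$ for agent $t$. Using $dF_1=(1+u)\,d\overline F$ and $\Eb u=0$, we find
\[
f_t(x)-x=4x(1-x)^2\,\Eb\Big[\frac{u^2}{1+(2x-1)u}\Big].
\]
The denominator lies between $2\min\{x,1-x\}$ and $2$, so
\[
2x(1-x)^2v_t\le f_t(x)-x\le2v_t .
\]
In state $1$, the share $x_t=k_t/t$ is thus a bounded submartingale with drift $(f_t(x_{t-1})-x_{t-1})/t$. It converges, and its total drift is finite almost surely.

If $\sum_tv_t/t=\infty$, the limit must be $0$ or $1$. Since $f_t(x)\ge x$, the share can be coupled to stay above that of the standard P\'olya urn, whose limit is uniform on $[0,1]$. So the limit is $1$, and $\p_1(a_t=1)\ge\E_1x_{t-1}\to1$. State $0$ is symmetric.

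If $\sum_tv_t/t<\infty$, choose $s\ge2$ with $\sum_{t>s}2v_t/t\le1/4$. The event $x_s\le1/2$ has positive probability, and given this event the expected share never exceeds $3/4$ after date $s$. So $\E_1x_t$ does not tend to $1$, and learning fails.

(ii) Let $u=\pm\sqrt{v_t}$, where $v_t=\min\{1/4,\,1/(\sqrt t\log(t+1))\}$. Then $V_t$ is of order $\sqrt t/\log t$. For any prior $x$, \eqref{eq:post} gives $\hat x\ge x/3$, $1-\hat x\ge(1-x)/3$, and
\[
0\le q_1-q_0=2\Eb[u(\hat x-x)]\le8x(1-x)v_t .
\]
So Lemma \ref{lem:kl} applies with $c_t=144v_t^2$, which is summable.
\end{proof}

\end{document}
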